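# When Can a Self-Adaptive Extragradient Algorithm Dispense with Both Lipschitz and Weak Continuity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two self-adaptive extragradient algorithms for a variational inequality on a closed convex set $D$, of dimension at least two, in a Hilbert space $H$. The operator is given only on $D$. It is quasimonotone, demiclosed at zero, and has a concave modulus of continuity $\omega$. The dual problem is solvable, and only finitely many zeros fail to solve it. For every non-Lipschitz $\omega$, we prove that weak convergence to a solution is guaranteed exactly when the affine hull of $D$ equals $H$, or that hull is dense and $D$ is boundedly compact. For Lipschitz $\omega$, density alone is the exact condition. Thus, on the $L^\infty$ unit ball of $L^2(0,1)$, the Lipschitz condition cannot be replaced by any weaker modulus. The counterexample there is pseudomonotone and locally Lipschitz, and its norm at each point equals the distance to the unique solution.

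## 1. Introduction

Variational inequalities describe equilibria and optimality conditions in mechanics, economics and control. In function spaces their feasible sets often have no interior points. This article shows that the geometry of such a set decides how much continuity an extragradient algorithm needs.

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_D$ be the projection onto $D$. Given $\phi:D\to H$, the problem is to find $x\in D$ with
$$\langle\phi(x),z-x\rangle\ge0,\quad\forall z\in D.\tag{1}$$
The dual problem is to find $x\in D$ with
$$\langle\phi(z),z-x\rangle\ge0,\quad\forall z\in D.\tag{2}$$
We write $S$ and $S_d$ for the two solution sets. For continuous $\phi$, one has $S_d\subset S$.

The extragradient method of Korpelevich [2] was designed for monotone Lipschitz operators. Khobotov [3] added a line search, and in finite dimensions line search methods need only continuity [4, 5]. In Hilbert spaces, weak convergence of extragradient-type methods was proved for pseudomonotone operators in [6, 7] and for quasimonotone operators in [8]. These results assume both Lipschitz continuity and sequential weak continuity.

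Zhu and Yin [1] propose two improvements. They replace weak continuity by the condition
$$s_n\rightharpoonup s,\quad\liminf_n\|\phi(s_n)\|=0\quad\Longrightarrow\quad\phi(s)=0,\tag{3}$$
which we call demiclosedness at zero. They also use a self-adaptive rule to relax the Lipschitz condition, in the sense that the constant need not be known. Their result is stated as follows.

**Conclusion 1** (as stated in [1, Theorem 5]). *Let $\phi:H\to H$ be quasimonotone, satisfy (3), and be Lipschitz on $D$. Let $S_d\ne\emptyset$, and let $\{x\in D:\phi(x)=0\}\setminus S_d$ be finite. Then the algorithm of [1] converges weakly to a point of $S$.*

Nothing is assumed here about continuity outside $D$. By Lemma 2 below, the hypotheses therefore concern only the restriction of $\phi$ to $D$, which is also all that the algorithm uses. Moreover, the self-adaptive rule makes sense for every continuous operator. So we ask: *for which feasible sets can the Lipschitz condition really be dropped while (3) stands in for weak continuity?*

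The closest results that we know are those of Wang, Liu and Yang [9, 10]. They replace weak continuity by weak lower semicontinuity of $\|\phi\|$, which implies (3). In [10] they obtain a weak cluster point in $S$ under uniform continuity. Both papers require quasimonotonicity and continuity on all of $H$. The underlying argument, used also in [1, 6–8], moves a test point of $D$ in the direction of $\phi$ at the current iterate. The moved point may leave $D$, so this argument does not answer our question.

Theorem 9 gives the complete answer for sets of dimension at least two. In the table, "yes" means that weak convergence to a solution is guaranteed under the remaining hypotheses of Conclusion 1. The symbol $\operatorname{aff}D$ denotes the affine hull, without closure.

| Feasible set | Lipschitz on $D$ | Any fixed weaker modulus on $D$ |
|---|---|---|
| $\operatorname{aff}D=H$ | yes | yes |
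| $\operatorname{aff}D$ dense, $D$ boundedly compact | yes | yes |
| every other $D$ with $\operatorname{aff}D$ dense | yes | **no** |
| $\operatorname{aff}D$ not dense | no | no |

The main work is the boldface entry, Theorem 8. It separates familiar constraints in $L^2(0,1)$. Uniform continuity suffices for the constraint $x\ge0$. For the constraint $|x|\le1$, even the modulus $t\log\log(1/t)$ does not suffice.

The last row shows that Conclusion 1 needs an additional hypothesis. Its proof in [1] uses continuity of $\phi$ along points that may lie outside $D$.

## 2. Notions and Lemmas

A map $\phi:D\to H$ is called *monotone*, *pseudomonotone* or *quasimonotone* if, respectively, for all $x,y\in D$,
$$\langle\phi(y)-\phi(x),y-x\rangle\ge0,$$
$$\langle\phi(x),y-x\rangle\ge0\ \Longrightarrow\ \langle\phi(y),y-x\rangle\ge0,$$
$$\langle\phi(x),y-x\rangle>0\ \Longrightarrow\ \langle\phi(y),y-x\rangle\ge0.$$
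It is well known that a monotone map multiplied by a positive function is pseudomonotone. The set $D$ is *boundedly compact* if its bounded closed subsets are compact.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The quotient $\omega(t)/t$ is then nonincreasing. We write $\omega'(0)\in(0,\infty]$ for its limit at $0$. We call $\phi$ *$\omega$-continuous* if, for some $\mu>0$,
$$\|\phi(x)-\phi(y)\|\le\mu\,\omega(\|x-y\|)\quad\text{whenever }x,y\in D,\ \|x-y\|\le1.$$
Since $D$ is convex, such a map is bounded on bounded sets. Every Lipschitz map is $\omega$-continuous, and the converse holds when $\omega'(0)<\infty$.

The projection satisfies
$$\langle x-P_Dx,z-P_Dx\rangle\le0,\quad\forall x\in H,\ z\in D.\tag{4}$$
For $u\in D$ and $\lambda>0$, put $r(u,\lambda)=u-P_D(u-\lambda\phi(u))$. This vector vanishes exactly when $u\in S$. We use the standard inequalities (see [11] and [10, Lemma 2.3])
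$$\|r(u,\lambda)\|\le\|r(u,\lambda')\|\le\frac{\lambda'}{\lambda}\|r(u,\lambda)\|,\quad0<\lambda\le\lambda'.\tag{5}$$

**Lemma 2.** *If $\phi:D\to H$ is quasimonotone and satisfies (3) on $D$, then it has an extension with both properties on $H$.*

*Proof.* For $x\notin D$, put $\phi(x)=(x-P_Dx)/\|x-P_Dx\|$. This is the gradient of the convex function $\operatorname{dist}(\cdot,D)$, so it is monotone on $H\setminus D$. If $x\notin D$ and $y\in D$, then $\langle\phi(x),x-y\rangle>0$ by (4). Hence the extension is quasimonotone. It has norm one outside $D$, so (3) is preserved. □

The next lemma is an inequality of Harnack type. Its constant does not depend on how thin $D$ is. The proof integrates the classical first-order condition for quasimonotonicity [12].

**Lemma 3.** *Let $\operatorname{aff}D$ be dense, and let $\phi:D\to H$ be quasimonotone and $\mu$-Lipschitz. Suppose that $x,y\in D$, that $\|\phi\|\ge c>0$ on $[x,y]$, and that $\langle\phi(x),y-x\rangle>0$. Then*
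$$\langle\phi(y),y-x\rangle\ge e^{-4\mu\|y-x\|/c}\,\langle\phi(x),y-x\rangle.$$

*Proof.* Translate so that $x=0$. The set $\phi([x,y])$ is compact and $D$ has dense span. So there is a finite-dimensional space $V\ni y$, spanned by points of $D$, such that $\psi=P_V\phi$ satisfies $\|\psi\|>c/2$ on $[x,y]$. The set $D\cap V$ has interior points in $V$, and $\psi$ is quasimonotone and $\mu$-Lipschitz on it.

Let $z$ be an interior point at which $\psi$ is differentiable and nonzero. If $k\in V$ is orthogonal to $\psi(z)$, then $\langle\psi'(z)k,k\rangle\ge0$. Otherwise $t\mapsto\langle\psi(z+tk),k\rangle$ would pass from positive to negative values, against quasimonotonicity. Write $h\in V$ as $k+q$, with $k\perp\psi(z)$ and $q$ parallel to $\psi(z)$. Then
$$\langle\psi'(z)h,h\rangle\ge\langle\psi'(z)k,q\rangle+\langle\psi'(z)q,h\rangle\ge-2\mu\|h\|\frac{|\langle\psi(z),h\rangle|}{\|\psi(z)\|}.$$

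By the theorems of Rademacher and Fubini, there are interior points $x',y'$ arbitrarily near $x,y$ such that $\psi$ is differentiable almost everywhere on $[x',y']$. Put $h=y'-x'$ and $p(t)=\langle\psi(x'+th),h\rangle$. For $x',y'$ near enough, $p(0)>0$ and $p'\ge-(4\mu\|h\|/c)|p|$ almost everywhere. Thus $p(1)\ge e^{-4\mu\|h\|/c}p(0)$. Let $x'\to x$ and $y'\to y$. □

## 3. Algorithms and Convergence Results

Fix a modulus $\omega$. We consider the following conditions on $\phi:D\to H$.

(c1) $\phi$ is quasimonotone.

(c2) $\phi$ is $\omega$-continuous.

(c3) Implication (3) holds for sequences in $D$.

(c4) $S_d\neq\emptyset$, and $\{x\in D:\phi(x)=0\}\setminus S_d$ is finite.

Let $\varpi,\zeta,\varsigma\in(0,1)$. Let $\{\tau_n\}\subset(0,2)$ satisfy $0<\liminf\tau_n\le\limsup\tau_n<2$.

**Algorithm 4.** Choose $u_0\in D$ and one of the variants (I), (II). Repeat the following for $n=0,1,\dots$

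*Step 1.* Stop if $u_n\in S$. Otherwise, take the largest $\lambda_n\in\{\varpi,\varpi\zeta,\varpi\zeta^2,\dots\}$ for which $w_n=P_D(u_n-\lambda_n\phi(u_n))$ and $r_n=u_n-w_n$ satisfy
$$\lambda_n\|\phi(w_n)-\phi(u_n)\|\le(1-\varsigma)\|r_n\|.\tag{6}$$

*Step 2.* In variant (I), compute
$$d_n=r_n+\lambda_n\phi(w_n),\qquad h_n=\varsigma\tau_n\frac{\|r_n\|^2}{\|d_n\|^2},\qquad u_{n+1}=P_D(u_n-h_nd_n).$$
In variant (II), compute $u_{n+1}=P_D(u_n-\lambda_n\phi(w_n))$.

Variant (I) is the algorithm of [1]. Variant (II) is Korpelevich's method with the same line search. A run that stops is regarded as convergent.

The conditions and the algorithm are invariant under replacing $D$ by $x^*+\sigma D$ and $\phi$ by $x\mapsto\sigma\phi((x-x^*)/\sigma)$, where $\sigma>0$. We may therefore translate and dilate $D$ freely.

We first collect the basic estimates. They follow [1, 2], except that we keep an arbitrary test point.

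**Conclusion 5.** *Assume (c2). Then Algorithm 4 is well defined, and at each step there are $\alpha_n,\beta_n\in[0,1]$ such that, for all $z\in D$,*
$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-2\alpha_n\langle\phi(u_n),u_n-z\rangle-2\beta_n\langle\phi(w_n),w_n-z\rangle,\tag{7}$$
$$\|u_{n+1}-u_n\|\le\min\{2\|r_n\|,\ \alpha_n\|\phi(u_n)\|+\beta_n\|\phi(w_n)\|\}.\tag{8}$$
*If $S_d\ne\emptyset$ and the run is infinite, then $\|u_n-z\|$ is nonincreasing for each $z\in S_d$, $r_n/\lambda_n\to0$, and*
$$\liminf_n\langle\phi(u_n),z_n-u_n\rangle\ge0\quad\text{for every bounded }\{z_n\}\subset D.\tag{9}$$

*Proof.* If $u_n\notin S$, then $\|r(u_n,\lambda)\|/\lambda\ge\|r(u_n,1)\|>0$ for $\lambda\le1$, by (5). By continuity, (6) holds for small $\lambda$. Omitting the index $n$, we obtain from (4)
$$\langle r-\lambda\phi(u),w-z\rangle\ge0\quad(z\in D),\qquad\|r\|^2\le\lambda\langle\phi(u),r\rangle.\tag{10}$$

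Consider variant (I). By (6) and (10), $\langle d,r\rangle\ge(1+\varsigma)\|r\|^2$. Hence $d\neq0$, $h\le1$ and $h\|d\|\le\|r\|$. Moreover,
$$\begin{aligned}\langle d,u-z\rangle={}&\langle r-\lambda\phi(u),w-z\rangle+\langle r+\lambda\phi(w)-\lambda\phi(u),r\rangle\\&+\lambda\langle\phi(u),u-z\rangle+\lambda\langle\phi(w),w-z\rangle.\end{aligned}$$
The first two terms sum to at least $\varsigma\|r\|^2$. Expanding $\|u-hd-z\|^2$ gives (7) with $\alpha=\beta=h\lambda$, and with the further term $\gamma=\varsigma^2\tau(2-\tau)\|r\|^4/\|d\|^2$ subtracted on the right. Since $\|r\|\le\lambda\|\phi(u)\|$, (8) follows as well.

Consider variant (II), and write $u^+=u_{n+1}$. By (4),
$$\begin{aligned}\|u^+-z\|^2\le{}&\|u-z\|^2-2\lambda\langle\phi(w),w-z\rangle-\|r\|^2-\|u^+-w\|^2\\&+2\langle r-\lambda\phi(w),u^+-w\rangle.\end{aligned}$$
By (6) and (10), the last term is at most $2(1-\varsigma)\|r\|\|u^+-w\|$. This gives (7) with $\alpha=0$, $\beta=\lambda$, and with $\gamma=\varsigma\|r\|^2$ subtracted. Also $\|u^+-w\|\le\|r\|$ by (6), and (8) follows.

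Now take $z\in S_d$. Then $\|u_n-z\|$ is nonincreasing and $\gamma_n\to0$. The sequences $u_n,w_n,\phi(u_n),\phi(w_n)$ are bounded, so $r_n\to0$ in both variants.

If $\lambda_n<\varpi$, the step $\lambda_n/\zeta$ was rejected. With $r_n'=r(u_n,\lambda_n/\zeta)$, inequality (5) gives $\|r_n'\|\le\|r_n\|/\zeta$ and
$$(1-\varsigma)\zeta\|r_n\|/\lambda_n<\|\phi(u_n-r_n')-\phi(u_n)\|.$$
By uniform continuity, $r_n/\lambda_n\to0$. Finally, (10) yields
$$\langle\phi(u_n),z_n-u_n\rangle\ge\langle r_n/\lambda_n,z_n-w_n\rangle-\langle\phi(u_n),r_n\rangle,$$
which proves (9). □

The three favourable situations are the following.

(a) $\operatorname{aff}D=H$.

(b) $\operatorname{aff}D$ is dense and $D$ is boundedly compact.

(c) $\operatorname{aff}D$ is dense and $\omega'(0)<\infty$.

We also consider a strengthening of (c3) that measures $\phi$ only against differences of feasible points.

(c3′) If $s_n\in D$, $s_n\rightharpoonup s$, and $\sup_{z,z'\in K}\langle\phi(s_n),z-z'\rangle\to0$ for every nonempty bounded $K\subset D$, then $\phi(s)=0$.

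**Conclusion 6.** *Assume (c1), (c2) and (c4). Algorithm 4 converges weakly to a point of $S$ in each of the following cases:*

*(i) (c3′) holds;*

*(ii) $\operatorname{aff}D$ is dense and $\phi$ is sequentially weakly continuous;*

*(iii) (c3) holds, together with one of (a), (b), (c).*

*Proof.* Suppose that the run is infinite. Let $\{s_n\}$ be a subsequence of $\{u_n\}$ with $s_n\rightharpoonup s$. It inherits (9). We show that $s\in S_d$ or $\phi(s)=0$.

*Step 1.* Suppose that $\limsup_n\langle\phi(s_n),z_n-s_n\rangle>0$ for some bounded $\{z_n\}\subset D$. For $z\in D$ and $\varepsilon\in(0,1)$, put $z_n^\varepsilon=(1-\varepsilon)z+\varepsilon z_n\in D$. By (9), $\langle\phi(s_n),z_n^\varepsilon-s_n\rangle>0$ for infinitely many $n$. For those $n$, (c1) gives $\langle\phi(z_n^\varepsilon),z_n^\varepsilon-s_n\rangle\ge0$. As $\varepsilon\to0$, we have $z_n^\varepsilon\to z$ uniformly in $n$. It follows that $\langle\phi(z),z-s\rangle\ge0$. Thus $s\in S_d$.

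*Step 2.* If there is no such $\{z_n\}$, then (9) shows that $\{s_n\}$ satisfies the premise of (c3′). This settles (i).

If $\operatorname{aff}D$ is dense, that premise implies $\phi(s_n)\rightharpoonup0$. This gives $\phi(s)=0$ in case (ii), and also under (b), where $s_n\to s$ in norm.

Under (a), let $K$ be the intersection of $D$ with a closed ball centred in $D$. The set $K-K$ is convex, symmetric and weakly compact, and its multiples cover $H$. By Baire's theorem it contains a ball about $0$. So $\|\phi(s_n)\|\to0$, and (c3) gives $\phi(s)=0$.

*Step 3.* Assume (c3), (c) and $\phi(s)\ne0$. Let $z\in D$ be so near $s$ that $\phi$ has no zero on $[z,s]$. Every weak cluster point of a sequence chosen from the segments $[z,s_n]$ lies in $[z,s]$. By (c3), $\|\phi\|$ therefore has a common positive lower bound on $[z,s_n]$ for all large $n$.

If $\langle\phi(z),s-z\rangle>0$, Lemma 3 gives $\liminf_n\langle\phi(s_n),s_n-z\rangle>0$, against (9). Hence $\langle\phi(z),z-s\rangle\ge0$ for all $z\in D$ near $s$. Letting $z\to s$ along segments, we get $s\in S$.

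Since $\operatorname{aff}D$ is dense, $\langle\phi(s),z-s\rangle>0$ for some $z\in D$. Step 1, applied to the constant sequence $s$, now gives $s\in S_d$.

*Step 4.* If $p,q\in S_d$, then $\|u_n-p\|^2-\|u_n-q\|^2$ converges, and so does $\langle u_n,p-q\rangle$. Hence at most one weak cluster point lies in $S_d$. By (c4), there are only finitely many weak cluster points, and all belong to $S$.

For each $e\in H$, the cluster set of $\langle u_n,e\rangle$ is therefore finite. It is also an interval, because $u_{n+1}-u_n\to0$. So it is a single point, and $\{u_n\}$ converges weakly. □

**Conclusion 7.** *Let $\dim D\ge2$, and suppose that $\operatorname{aff}D$ is not dense. Then there is a Lipschitz map $\phi:D\to H$ satisfying (c1), (c3) and (c4) for which some run of Algorithm 4 has no weak limit.*

*Proof.* We may assume that $D$ contains the disc of radius $2$ about $0$ in a two-dimensional subspace $E$, which we identify with $\mathbb C$. Choose a unit vector $a\perp D$, and define
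$$\sigma(x)=\min\{1,\max\{0,|P_Ex|-1\}\},\qquad\phi(x)=\sigma(x)\,iP_Ex+a.$$
This map is Lipschitz, and $\|\phi\|\ge1$. For $x,y\in D$, both $\langle\phi(x),y-x\rangle$ and $\langle\phi(y),y-x\rangle$ are nonnegative multiples of $\langle iP_Ex,y\rangle$. So (c1), (c3) and (c4) hold, with $0\in S_d$.

Start from $u_0=11/10\in E$. Suppose that $u_n\in E$ and $0<\sigma_n:=|u_n|-1\le1/10$. Then $u_n\notin S$, $w_n=(1-i\lambda_n\sigma_n)u_n$, and $\sigma_n':=\sigma(w_n)\le2\sigma_n$. In both variants,
$$u_{n+1}=(1-\beta_n\lambda_n\sigma_n\sigma_n'-i\theta_n)u_n,\qquad\theta_n=\alpha_n\sigma_n+\beta_n\sigma_n'\le3\sigma_n.$$
Together with (7) for $z=0$, this gives $0<(1-2\theta_n)\sigma_n\le\sigma_{n+1}\le\sigma_n$. So the induction continues.

By Conclusion 5, $\sigma_n|u_n|=\|r_n\|/\lambda_n\to0$. Consequently $\theta_n\to0$ and $\sum\theta_n=\infty$. Every point of the unit circle of $E$ is then a cluster point of $\{u_n\}$. □

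We now come to the main construction.

**Theorem 8.** *Suppose that $\operatorname{aff}D$ is dense but different from $H$, that $D$ is not boundedly compact, and that $\omega'(0)=\infty$. Then there are points $x^*,u_0\in D$ and a pseudomonotone, locally Lipschitz, $\omega$-continuous map $\phi:D\to H$ such that*
$$\|\phi(x)\|=\|x-x^*\|\quad(x\in D),\qquad S=S_d=\{x^*\},$$
*with the following property. For both variants and all admissible parameters, the run of Algorithm 4 from $u_0$ has no weak limit, and none of its weak cluster points solves (1).*

*Proof.* We shall build a monotone map $G$ whose flow nearly follows a curve in $D$ that rotates forever. Along this curve, $G$ has very large components in directions almost orthogonal to the relevant part of $D$. Rescaling $G$ to have norm $\|x\|$ then makes the algorithm follow the curve.

*Step 1: constants and coordinates.* For $k\in\mathbb Z$, put
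$$\kappa=10^{-4},\qquad\varepsilon_k=\frac{2^{-|k|}}{48},\qquad\ell_k=100\cdot4^{|k|},\qquad R_k=\frac{\ell_k^2}{2\kappa\varepsilon_k}.$$
Since $\omega'(0)=\infty$, we can choose $\delta_k>0$ so small that
$$20R_k\delta_k\le\kappa\varepsilon_k,\qquad R_k\le2^{-|k|}\frac{\omega(2\delta_k)}{2\delta_k}.\tag{11}$$
In particular, $2^{|k|}\delta_k\le R_k\delta_k\le10^{-6}\,2^{-|k|}$.

As $D$ is not boundedly compact, it contains points $p$ and $p+\sigma\tilde v_j$, where $\sigma>0$, $\|\tilde v_j\|=1$ and $\tilde v_j\rightharpoonup0$. After decreasing $\sigma$, it also contains a two-dimensional disc of radius $\sigma$. Taking midpoints, translating and dilating, we may assume that
$$z+v\in D\quad\text{for all }z\in E\text{ with }\|z\|\le1,\quad v\in\overline{\operatorname{conv}}\{0,\tilde v_1,\tilde v_2,\dots\},\tag{12}$$
where $E$ is a two-dimensional subspace. We take $x^*=0$.

Let $K=\{x\in D:\|x\|\le6\}$. The closed convex symmetric set $K-K$ contains no ball, because $\operatorname{aff}D\ne H$. Separation gives unit vectors $\tilde a_j$ with $\sup_{x\in K}|\langle\tilde a_j,x\rangle|\to0$. Since $K$ has dense span, $\tilde a_j\rightharpoonup0$.

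The projections of $\tilde v_j$ and $\tilde a_j$ onto any finite-dimensional subspace tend to zero. So we can select terms and orthogonalize them one at a time. This gives an orthonormal system $\{e_k,a_k:k\in\mathbb Z\}$ in $E^\perp$, and vectors $v_k\in\{\tilde v_j\}$, such that
$$\|v_k-e_k\|\le2^{-|k|},\qquad\sup_{x\in K}|\langle a_k,x\rangle|<\delta_k.\tag{13}$$
We write $x_k=\langle x,e_k\rangle$ and $X=\overline{\operatorname{span}}\{e_k\}$.

*Step 2: the linear part.* Identify $p\in X$ with $\sum p_ke^{ik\theta}\in L^2(-\pi,\pi)$. Multiplication by $-i\theta$ preserves real Fourier coefficients, so it defines a bounded skew operator $A$ on $X$. Put $\Lambda e_k=2^{-|k|}e_k$ and $Ue_k=a_k$. Extend $A,\Lambda,U$ by zero on $X^\perp$.

Let $J$ be a rotation of $E$ through a right angle, extended by zero on $E^\perp$. Let $\Pi$ be the projection onto $(E\oplus X)^\perp$. Define
$$L=J+A+U-U^*+\Lambda+\Pi.$$
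Then
$$\langle Lx,x\rangle=\langle\Lambda x,x\rangle+\|\Pi x\|^2\ge0,\qquad\|Lx\|\ge\|x\|/4.\tag{14}$$
To see the second inequality, note that $L$ preserves $X\oplus UX$ and its orthogonal complement, and is an isometry on the latter. For $p,q\in X$,
$$L(p+Uq)=\big((A+\Lambda)p-q\big)+U(p+q).$$
If this vector has norm $\nu$, then $\|p\|\le\|(I+A+\Lambda)p\|\le2\nu$ and $\|q\|\le3\nu$. Hence $\|p+Uq\|\le4\nu$.

*Step 3: the nonlinear part.* With $\eta(t)=\min\{1,\max\{0,t\}\}$, define on $H$
$$b_k(x)=\eta(10x_k-1),\qquad\chi_k(x)=\eta(4-\|x\|)\,\eta(10x_k-2),\qquad\chi=\sum_k\chi_ka_k,$$
$$g=\eta\Big(\eta(1-\|\chi\|)+\sum_k2^{-|k|}b_k\Big).$$
The maps $b_k,\chi_k,\chi,g$ are Lipschitz with constants $10,11,50,80$, respectively. We have $g+\|\chi\|\ge1$. Also, $g=1$ where $\chi=0$, and $g\ge2^{-|k|}$ where $\chi_k\ne0$. Thus $g>0$ everywhere. The function
$$m_k=\chi_k/g=\chi_k/\max\{g,2^{-|k|}\}$$
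is $\ell_k$-Lipschitz and takes values in $[0,2^{|k|}]$.

Let $C_k$ be the closed ball with centre $-100e_k$ and radius $100.08$. Put $Q_k=I-P_{C_k}$, which is firmly nonexpansive. If $\|x\|\le2$ and $x_k\le1/20$, then $\|x+100e_k\|^2\le10014$, so $Q_kx=0$. If $x_k\ge1/10$, then the derivative of $P_{C_k}$ at $x$ has norm at most $100.08/100.1$. Hence
$$\langle Q_k'(x)h,h\rangle\ge\kappa\|h\|^2\quad\text{if }x_k\ge1/10.\tag{15}$$

Let $c_k(x)$ be the point of $[-\delta_k,\delta_k]$ nearest to $\langle x,a_k\rangle$. Define
$$T_k=R_kb_kc_k,\qquad G_k=\varepsilon_kQ_k+(m_k+T_k)a_k,\qquad G=L+\sum_kG_k.$$
Equivalently, $G=L+Q+T+\chi/g$, where $Q=\sum\varepsilon_kQ_k$ and $T=\sum T_ka_k$. The map $Q$ is $\frac1{16}$-Lipschitz. The sums defining $T$ and $\chi$ are locally finite. All $G_k$ vanish at $0$.

*Step 4: each $G_k$ is monotone on $D$.* Consider a segment in $D$ with direction $h$, and put $h_a=\langle h,a_k\rangle$. The function $\langle G_k,h\rangle$ is Lipschitz along the segment. At almost every point $x$ of the segment, its derivative is
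$$\varepsilon_k\langle Q_k,h\rangle'+R_kb_k'c_kh_a+m_k'h_a+R_kb_kc_k'h_a.\tag{16}$$
The first and last terms are always nonnegative. If $x_k<1/10$, the other two vanish.

If $x_k\ge1/10$, then (11) and (15) show that the first two terms sum to at least $\frac12\kappa\varepsilon_k\|h\|^2$. The third term vanishes unless $x_k\ge1/5$ and $\|x\|\le4$. In that remaining case, $b_k(x)=1$ and $x\in K$, so $c_k'=h_a$ by (13). Then (16) is at least
$$\tfrac12\kappa\varepsilon_k\|h\|^2-\ell_k\|h\||h_a|+R_kh_a^2,$$
which is nonnegative by the choice of $R_k$. Thus every $G_k$, and hence $G$, is monotone on $D$.

*Step 5: the operator $\phi$.* Let $x\in D$. If $\chi_k(x)\ne0$, then $\langle Lx,a_k\rangle=x_k+\langle x,a_k\rangle>0$ by (13). So $\langle Lx,\chi(x)\rangle\ge0$, and
$$\|Lx+\chi(x)/g(x)\|\ge\tfrac12\big(\|Lx\|+\|\chi(x)\|/g(x)\big).$$
Next, $\|Qx\|\le\|x\|/16$. Also $\|T(x)\|\le10^{-4}\|x\|$, since $T$ is bounded by $3\cdot10^{-6}$ and vanishes for $\|x\|\le1/10$. By (14),
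$$\|G(x)\|\ge\frac{\|x\|}{20}+\frac{\|\chi(x)\|}{2g(x)}.\tag{17}$$

Define $\phi(0)=0$ and, for $x\in D\setminus\{0\}$,
$$\rho(x)=\frac{\|x\|}{\|G(x)\|},\qquad\phi(x)=\rho(x)G(x).$$
Then $\phi$ is pseudomonotone, $\|\phi(x)\|=\|x\|$, and $0\in S_d$.

To check continuity, put $\Psi=gG=g\,(L+Q+T)+\chi$. By (11) and the concavity of $\omega$,
$$\begin{aligned}|T_k(x)-T_k(x')|&\le10R_k\delta_k\|x-x'\|+R_k\min\{\|x-x'\|,2\delta_k\}\\&\le2^{-|k|}\big(\|x-x'\|+\omega(\|x-x'\|)\big).\end{aligned}$$
So $T$ is $\omega$-continuous. It is also locally Lipschitz, being a locally finite sum. Since $g-1$ is Lipschitz with bounded support, $\Psi$ has both properties.

Recall that $g+\|\chi\|\ge1$, and that $\chi(x)=0$ for $\|x\|\ge4$. Hence (17) gives $\|\Psi(x)\|\ge\|x\|/20$ on $D$. As $\phi(x)=\|x\|\Psi(x)/\|\Psi(x)\|$ for $x\neq 0$, we obtain
$$\|\phi(x)-\phi(x')\|\le\|x-x'\|+40\|\Psi(x)-\Psi(x')\|.$$
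Thus $\phi$ is $\omega$-continuous and locally Lipschitz.

If $x\in S$, then $\langle G(x),x\rangle\le0$. By monotonicity, $\langle Lx,x\rangle$ and all $\langle G_k(x),x\rangle$ vanish. By (14), $x\in E$, and so $G_k(x)=\varepsilon_kQ_kx$. Firm nonexpansiveness gives $Q_kx=0$, whence $G(x)=Jx$. By (12), $\langle Jx,z\rangle\ge0$ on the unit disc of $E$, which forces $x=0$. Therefore $S=S_d=\{0\}$.

*Step 6: a curve in $D$.* We use the Fejér kernel
$$f(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-\frac{|\theta|}{\pi}\Big)e^{it\theta}\,d\theta=\frac{1-\cos\pi t}{\pi^2t^2}\ge0.$$
It satisfies $f(t)>2/5$ for $|t|\le1/2$ and $f(t)<1/40$ for $|t|\ge3$. The functions $f,f',f''$ are $O((1+t^2)^{-1})$. The numbers $f(t-k)$ are the Fourier coefficients of $(1-|\theta|/\pi)e^{it\theta}$. Evaluation at $\theta=0$ gives $\sum_kf(t-k)=1$.

Fix a unit vector $z_0\in E$, and put
$$\xi(t)=e^{-tJ}z_0+\sum_kf(t-k)e_k,\qquad y(t)=e^{-tJ}z_0+\sum_kf(t-k)v_k.$$
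Then $\xi'=-(J+A)\xi$. By (12), $y(t)\in D$. Moreover, $\|y(t)\|\le2$, and $y',y''$ are bounded.

From now on $t$ is large, and the constants in $O(\cdot)$ depend only on the construction above. Since $\sum_k2^{-|k|}(1+(t-k)^2)^{-1}=O(t^{-2})$, (13) gives
$$\|y(t)-\xi(t)\|+\|y'(t)-\xi'(t)\|=O(t^{-2}).\tag{18}$$
We may thus assume that $\|y(t)-\xi(t)\|\le1/40$. Put
$$N_t=\{x\in D:\|x-y(t)\|\le1/40\}.$$

Let $x\in N_t$. Then $\|x\|\le3$ and $|x_k-f(t-k)|\le1/20$ for all $k$. For an integer $k$ nearest to $t$, we get $\chi_k(x)=1$. For $|t-k|\ge3$, we get $b_k(x)=\chi_k(x)=0$. For these latter $k$ we also have $\langle y(t),e_k\rangle\le1/20$, so $G_k(y(t))=0$. It follows that $\|\chi(x)\|\ge1$ and $g(x)=O(2^{-t})$. By (17),
$$\rho(x)=O(2^{-t}),\quad x\in N_t.\tag{19}$$

By (11) and (13),
$$|\langle G_k(x),p-q\rangle|\le36\varepsilon_k+2(2^{|k|}+1)\delta_k\le2^{1-|k|}\quad(\|x\|\le3,\ p,q\in K).\tag{20}$$
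For $x\in N_t$ and $0<\lambda\le1$, the point $w=P_D(x-\lambda\phi(x))$ lies in $K$. By (10), (19) and (20),
$$\|x-w\|^2\le\lambda\rho(x)\langle G(x),x-w\rangle=O(2^{-t}).\tag{21}$$

Finally, write $y=y(t)$ and $y'=y'(t)$. By (18),
$$Ly+y'=\sum_kf(t-k)\big(a_k+2^{-|k|}e_k\big)+O(t^{-2}).$$
For $x\in K$, the inner product of this vector with $x-y$ is $O(t^{-2})$, by (13). The inner product of $\sum_kG_k(y)$ with $x-y$ is $O(2^{-t})$, by (20), since only terms with $|t-k|<3$ occur. By the monotonicity of $G$,
$$\langle G(x)+y',x-y\rangle\ge\langle G(y)+y',x-y\rangle\ge-O(t^{-2}),\quad x\in K.\tag{22}$$

*Step 7: the algorithm follows the curve.* Take $u_0=y(t_0)$, with $t_0$ large, and define
$$\Delta_n=\alpha_n\rho(u_n)+\beta_n\rho(w_n),\qquad t_{n+1}=t_n+\Delta_n.$$
We prove by induction that $\|u_n-y(t_n)\|\le1/80$.

Assume this up to $n$, and write $t=t_n$, $y=y(t)$, $y'=y'(t)$. Then $u_n\ne0$, so the algorithm does not stop. By (21), $\|r_n\|=O(2^{-t/2})$, so $w_n\in N_t$. By (19), $\Delta_n=O(2^{-t})$, and in particular $\Delta_n\le1$.

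Apply (7) with $z=y$, and use (22) at $u_n$ and $w_n$. This gives
$$\|u_{n+1}-y\|^2\le\|u_n-y\|^2+2\alpha_n\rho(u_n)\langle y',u_n-y\rangle+2\beta_n\rho(w_n)\langle y',w_n-y\rangle+O(\Delta_nt^{-2}).$$
By (8), both $u_n$ and $w_n$ are within $3\|r_n\|$ of $u_{n+1}$. Hence
$$\|u_{n+1}-y\|^2\le\|u_n-y\|^2+2\Delta_n\langle y',u_{n+1}-y\rangle+O(\Delta_nt^{-2}).$$
On the other hand, Taylor's formula gives
$$\|u_{n+1}-y(t_{n+1})\|^2=\|u_{n+1}-y\|^2-2\Delta_n\langle y',u_{n+1}-y\rangle+O(\Delta_n^2).$$
The first-order terms cancel. Since $t_{n+1}\le2t_n$, we obtain
$$\|u_{n+1}-y(t_{n+1})\|^2\le\|u_n-y(t_n)\|^2+C\Big(\frac1{t_n}-\frac1{t_{n+1}}\Big).$$
Here $C$ is independent of $n$, $t_0$, the variant and the parameters. Summation gives $\|u_{n+1}-y(t_{n+1})\|^2\le C/t_0$. This closes the induction if $t_0\ge6400C$.

In particular,
$$\|P_Eu_n-e^{-t_nJ}z_0\|\le1/20\quad\text{for all }n.\tag{23}$$
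So $0$, the only solution, is not a weak cluster point.

If $\{t_n\}$ were bounded, only finitely many of the functions $m_k$ would be nonzero along the run. Then $G(u_n)$ and $G(w_n)$ would be bounded. By (8) and $\sum\Delta_n<\infty$, the sequence $\{u_n\}$ would converge in norm. By (9), its limit would lie in $S$, against (23). Thus $t_n\to\infty$ and $\Delta_n\to0$. Now (23) shows that $\{u_n\}$ has no weak limit. □

The classification follows.

**Theorem 9.** *Let $\dim D\ge2$, let $\omega$ be a modulus, and fix the variant and the parameters of Algorithm 4. The following are equivalent.*

*(i) For every $\phi:D\to H$ satisfying (c1)–(c4) and every $u_0\in D$, the algorithm converges weakly to a point of $S$.*

*(ii) At least one of (a), (b), (c) holds.*

*The equivalence remains true if, as in [1], one requires $\phi$ to be defined, quasimonotone and demiclosed at zero on all of $H$, while (c2) is required only on $D$.*

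*Proof.* Conclusion 6 shows that (ii) implies (i). Suppose that (ii) fails. If $\operatorname{aff}D$ is not dense, apply Conclusion 7. Otherwise Theorem 8 applies. Its operator satisfies (c3) and (c4), because $\|\phi(x)\|=\|x-x^*\|$ and $x^*\in S_d$. The last assertion follows from Lemma 2. □

**Remark 10.** The positive cone of $L^2(0,1)$ satisfies (a). The Hilbert cube $\{x\in\ell^2:|x_k|\le1/k\}$ satisfies (b). On the $L^\infty$ unit ball of $L^2(0,1)$ and on the $\ell^1$ unit ball of $\ell^2$, statement (i) holds if and only if $\omega'(0)<\infty$. All four sets have empty interior.

**Remark 11.** In Theorem 8 the function $\|\phi\|$ is convex and continuous. So the classification is unchanged if (c3) is replaced by weak lower semicontinuity of $\|\phi\|$ on $D$. Indeed, the operator of Conclusion 7 is even weakly continuous. There is no conflict with [9, 10], where quasimonotonicity and continuity are both assumed on all of $H$.

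## 4. Conclusions

We have considered quasimonotone operators that are given only on a feasible set $D$ with dense affine hull and satisfy (c4). For them, either of the two classical continuity assumptions can be weakened alone. Weak continuity may be replaced by demiclosedness at zero, or Lipschitz continuity may be replaced by an arbitrary modulus. Both replacements can be made together exactly when $D$ is boundedly compact or $\operatorname{aff}D=H$. On the remaining sets, every modulus weaker than Lipschitz allows the algorithm to fail. Replacing (c3) by (c3′) restores convergence for every closed convex set and every modulus.
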